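# Error Bounds for the Average Classifier at High Confidence and Nearly the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Rooyen and Menon [1] study the kernel mean classifier

$$f_S(x)=\frac1N\sum_{i=1}^N y_iK(x_i,x).$$

Their generalization bound has rate $N^{-1/2}$ and logarithmic dependence on the failure probability $\delta$, but it concerns only linear loss. We extend it, up to logarithmic factors, to every margin loss of bounded variation, including misclassification loss. For every measurable $K$, one statistic of the training set is within $\mathrm{polylog}(N/\delta)/\sqrt N$ of the true risk with probability $1-\delta$, whatever the distribution. No margin is assumed. The classical margin-free guarantee, due to Devroye and Wagner, has order $\delta^{-1/2}N^{-1/4}$. Our bound also allows the kernel to be chosen from $k$ candidates using the same data, at a cost polylogarithmic in $k$.

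## 1 Basic Notation

Let $X$ be the instance space and $Z=X\times\{-1,1\}$. The sample $S=(Z_1,\dots,Z_N)$, with $Z_i=(x_i,y_i)$, consists of $N\ge2$ independent draws from $P$. Throughout, $0<\delta<1$ and all functions are measurable. A *statistic* is a function of $S$ that may depend on the kernel, the loss and $\delta$, but not on $P$.

We write $\mathbf 1[\cdot]$ for an indicator, $\mathbb D$ for the closed complex unit disc, and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. The letter $C$ denotes absolute constants that may change from line to line. For a loss $\ell:\mathbb R\to\mathbb R$, put

$$\mathcal R_\ell(P,f)=\mathbb E_{(x,y)\sim P}\,\ell(yf(x)).$$

Linear loss is $\ell(u)=1-u$. Misclassification loss is $\ell(u)=\mathbf 1[u<0]$, and its risk is written $\mathcal R_{01}$.

## 2 The Mean Classifier

Suppose that $K(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\|\phi\|\le1$. Then $f_S$ has weight vector $\omega_S=\frac1N\sum_i y_i\phi(x_i)$. For the normalized vector $\hat\omega_S$, Theorem 3 of [1] states that with probability at least $1-\delta$,

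$$\mathcal R_{\rm linear}(P,\hat\omega_S)\le 1-\|\omega_S\|+2\sqrt{\frac{1+\log(1/\delta)}N}.\tag{1}$$

The revised version of [1] obtains a similar bound from the concentration of $\omega_S$, whose rate is minimax optimal [15].

Inequality (1) also bounds the misclassification risk, but it can be very loose for that purpose. Take $K(x,x')=\mathbf 1[x=x']$ on $k$ equally likely instances with deterministic labels. The classifier makes no errors, yet the right side of (1) tends to $1-k^{-1/2}$.

## 3 Why Stop at Linear Loss?

Our main result determines the misclassification risk itself, from both sides.

**Theorem 1** (Mean Classifier Bound for All Losses of Bounded Variation). *Let $K:X\times X\to\mathbb R$ be arbitrary, and let $\ell$ have total variation at most 2. There is a statistic $\hat{\mathcal R}$ such that for every $P$, with probability at least $1-\delta$,*

$$|\mathcal R_\ell(P,f_S)-\hat{\mathcal R}(S)|\le C\,\frac{\log^4N\,\log^3(N/\delta)}{\sqrt N}.$$

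The kernel need not be bounded, symmetric or positive definite. The exponent $1/2$ cannot be increased, since for a constant kernel the problem includes estimating the bias of a coin.

For bounded kernels, the loss may be chosen after seeing the data, and the bound becomes linear in $\log(1/\delta)$.

**Theorem 2** (All Steep Losses at Once). *Let $|K|\le1$ and $\lambda\ge2$. Let $\mathcal L_\lambda$ be the class of $\lambda$-Lipschitz functions on $[-1,1]$ with total variation at most 2. There are statistics $\hat{\mathcal R}_\ell$ such that for every $P$, with probability at least $1-\delta$,*

$$\sup_{\ell\in\mathcal L_\lambda}|\mathcal R_\ell(P,f_S)-\hat{\mathcal R}_\ell(S)|\le C\,\frac{\log\lambda\,\log^3N\,\log(N/\delta)}{\sqrt N}.$$

This covers the risk in (1) whenever $\|\omega_S\|\ge1/\lambda$: take $\ell(u)=1-u/\|\omega_S\|$, clipped to $[0,2]$. For that particular loss, (1) has the smaller logarithmic factors. Proofs are in Section 6.

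### 3.1 Relation to Leave-One-Out

The closest earlier result we know is that of Devroye and Wagner [7]; see also [6]. For a class of potential function rules, they show that the leave-one-out estimate of $\mathcal R_{01}(P,f_S)$ has mean squared error at most $A/\sqrt N$, where $A$ depends on the kernel. This gives a confidence width of order $\delta^{-1/2}N^{-1/4}$. Theorem 1 improves the dependence on both $N$ and $\delta$, and removes the dependence on the kernel.

A different statistic is needed for this. Take $K=1$, fair labels and even $N$. With probability of order $N^{-1/2}$ the vote is tied, and the leave-one-out estimate is then wrong by a constant. Nachum, Urbanke and Weinberger [13] prove related limitations for $k$-fold cross-validation.

### 3.2 Relation to Margins and Stability

Dimension-free margin bounds [3, 10] grow polynomially in the inverse margin. Uniform stability [4, 8] applies to losses in $\mathcal L_\lambda$, but contributes a term proportional to $\lambda/N$. Neither approach is informative at margins below $1/N$. Theorem 2 pays only $\log\lambda$, so a margin of $N^{-100}$ costs one logarithm.

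### 3.3 Relation to Herding

Let $\tilde f$ satisfy $\sup|\tilde f-f_S|\le\epsilon$, as the herded classifier of [1] does. Let $\ell$ fall linearly from 1 at $\epsilon$ to 0 at $\epsilon+1/\lambda$, and be constant on either side. As in Theorem 5 of [1], we have $\mathcal R_{01}(P,\tilde f)\le\mathcal R_\ell(P,f_S)$. Theorem 2 therefore gives upper confidence bounds for all such approximations and all tolerances simultaneously.

### 3.4 Extension to Multiple Kernels

Applying Theorem 1 with $\delta/k$ gives the misclassification counterpart of Theorem 4 of [1].

**Corollary 3** (Selected Kernels). *Given kernels $K_1,\dots,K_k$ with mean classifiers $f_S^1,\dots,f_S^k$, there are statistics $\hat{\mathcal R}_i$ such that for every $P$, with probability at least $1-\delta$,*

$$\max_{i\le k}|\mathcal R_{01}(P,f^i_S)-\hat{\mathcal R}_i(S)|\le C\,\frac{\log^4N\,\log^3(kN/\delta)}{\sqrt N}.$$

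*On this event, the minimizer of $\hat{\mathcal R}_i$ has risk within twice this amount of the best of the $k$ trained classifiers.*

The same union bound applied to a mean squared error estimate would cost $\sqrt k$.

## 4 Imputation for Products

Fourier analysis reduces both theorems to estimating quantities of the form

$$T=\int c(z)\prod_{i=1}^n g(z,Z_i)\,dP(z),\tag{2}$$

where $c$ and $g$ take values in $\mathbb D$. Suppose for now that $|g|=1$, and write $g_z=g(z,\cdot)$.

When a sample point $z$ serves as a test point, the factor $g(z,z)$ is unreliable, since the diagonal may be unrelated to the rest of $g$. Leave-one-out replaces this factor by 1. We predict it from other rows of $g$ instead.

Fix an even integer $p$. A *pool* is a finite list of points. A *word* over a pool is a product of at most $2p$ functions $g_x^{\pm1}$, with each $x$ in the pool. If a word $w$ is close to $g_z$, then $w(z)$ is a prediction of the missing factor. We prefer predictions from small pools.

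> **Data:** $n$ points, functions $c$ and $g$, and an even integer $p$.
>
> **Result:** An estimate $\hat T$ of (2).
>
> **Initialization:** Set $m=n/3$, $\rho=\sqrt{2p\log m}$ and $J=\lceil48p\log m\rceil$. Assign the points independently and uniformly to groups $\Pi_1,\Pi_2,\Pi_3$. If $|\Pi_1|<m/2$, return 0.
>
> 1. For each $r\in\{1,2,4,\dots\}$ with $r\le m/(4J)$, draw pools $V_{r,1},\dots,V_{r,J}$ of size $r$ at random from $\Pi_1$. All pools are disjoint.
> 2. Say that a pool *accepts* $z$ if one of its words satisfies $\sum_{x\in\Pi_2}|g_z(x)-w(x)|^2\le25\rho^2$. Its prediction is $w(z)$ for the first such word.
> 3. Find the least $r$ for which at least $J/4$ pools of size $r$ accept $z$. Let $a(z)$ be the average of their predictions. If there is no such $r$, let $a(z)=1$.
> 4. With $c'(z)=c(z)\prod_{x\in\Pi_1\cup\Pi_2}g_z(x)$, return the projection onto $\mathbb D$ of
> $$\tilde T=\frac1m\sum_{z\in\Pi_3}c'(z)\,a(z)\prod_{x\in\Pi_3\setminus z}g_z(x).$$
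>
> **Algorithm 1:** Leave-one-out with an imputed diagonal. Repeated points are counted separately.

### 4.1 Rates of Convergence

**Theorem 4** (Moment Bound for Products). *Let $Z$ be any measurable space, $c:Z\to\mathbb D$, $g:Z\times Z\to\mathbb D$, $n\ge2$ and $p\ge\max(2,\log n)$. There is a statistic $\hat T\in\mathbb D$ such that for every $P$,*

$$\|\hat T-T\|_p\le C\,\frac{p\log^3n}{\sqrt n}.$$

The $p$th moment of the error is governed by approximate multiplicative relations among at most $p$ rows. Each relation predicts the diagonal entries of its own rows, and contributes only to the extent that these predictions disagree with $a$. Lemma 3 shows that such disagreement is rare. If relations of some kind are common, a small pool already contains one, and predictions from small pools must mostly agree.

### 4.2 Comparisons with Previous Work

Several tools are borrowed. The passage from a minimal counterexample to a spread measure comes from work on sunflowers [2], and we use the spread lemma of [9]. Lemma 1 is an entropy increment argument in the spirit of Chang's lemma and its use with Bohr sets [5]. Lemma 4 adapts the dissociated-set argument of inverse Littlewood–Offord theory [14]. Lemma 5 is the permutation argument of Vapnik and Chervonenkis [16]. The main new step is Lemma 3, which controls relations of every order up to $p$ with a single observable correction $a$.

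## 5 Concluding Remarks

The misclassification risk of a mean classifier can be recovered from its training set at nearly the rate that [1] obtains for linear loss, at high confidence and after kernel selection. The result is statistical. We have not optimized constants and make no claim of computational efficiency. We also do not reach the factor $\sqrt{\log(1/\delta)}$ of (1), and we leave open whether it is attainable at this rate.

## 6 Additional Material

### 6.1 Two Lemmas on Pools

**Lemma 1** (Products Close to One). *Let $\gamma_1,\dots,\gamma_r$ be functions of modulus one. Let $\mathcal U$ consist of the products $u$ of at most $k$ factors $\gamma_i^{\pm1}$ for which $\int|u-1|^2dP\le\beta$. Then*

$$\int\max_{u\in\mathcal U}|u-1|^2\,dP\le Cr\log(2rk)\,\beta.$$

**Proof.** Represent each $u\in\mathcal U$ by an exponent vector in $\mathbb Z^r$ of $\ell_1$ norm at most $k$. Start with $Y_0=0$. If some $u\in\mathcal U$ makes the total variation distance between the laws of $Y_t$ and $Y_t+u$ exceed $1/4$, set $u_{t+1}=u$ and $Y_{t+1}=Y_t+b_{t+1}u$. Here $b_{t+1}$ is a new fair bit.

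The entropy gained in this step is the average relative entropy of the two laws to their mixture. By Pinsker's inequality it is at least $1/32$. The entropy of $Y_t$ is at most $r\log(2tk+1)$, so the process stops at some $t\le Cr\log(2rk)$.

Fix $z$. Let $\theta$ be the character of $\mathbb Z^r$ given by evaluation at $z$, and put $\eta^2=\sum_{i\le t}|u_i(z)-1|^2$. For positive integers $j\le1/\eta$,

$$|\mathbb E\theta(Y_t)^j|^2=\prod_{i\le t}\Big(1-\tfrac14|u_i(z)^j-1|^2\Big)\ge1-\tfrac14j^2\eta^2\ge\tfrac34.$$

For every $u\in\mathcal U$, the stopping rule gives $|\mathbb E\theta(Y_t)^j|\,|u(z)^j-1|\le1/2$. Hence $|u(z)^j-1|<1$ for all these $j$.

Write $u(z)=e^{i\alpha}$ with $|\alpha|\le\pi$. Induction on $j$ gives $|j\alpha|<\pi/3$ for $j\le1/\eta$. It follows that $|u(z)-1|\le3\eta$ when $\eta\le1$, and this is trivial when $\eta>1$. Finally, $\int\eta^2dP\le t\beta$. ∎

We use the following form of the **spread lemma** [9, 12]. Suppose a random subset $A$ of a finite set has $|A|\le t$ and $\Pr(I\subseteq A)\le\beta^{|I|}$ for all $I$. Retain each element of the finite set independently with probability $\min(1,C_0\beta\log 2t)$, where $C_0$ is an absolute constant. With probability at least $0.9$, the retained set contains a possible value of $A$.

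**Lemma 2** (Finding a Tuple). *Let $\sigma\ge1$. Let $\mu$ be a probability density with respect to $P^t$ whose marginal density on each coordinate set $I$ is at most $\sigma^{|I|}$. If $r\ge30C_0t\sigma\log2t$, then with probability at least $1/2$ a pool of $r$ independent draws contains points $x_1,\dots,x_t$ with $\mu(x_1,\dots,x_t)>0$.*

**Proof.** Draw a $t\times M$ array of independent points. A transversal selects one entry from each row. Given a partial transversal on rows $I$, the average of $\mu$ over its completions has conditional mean at most $\sigma^{|I|}$, and mean exactly 1 if $I$ is empty. Changing an entry in another row changes this average by at most $\sigma^t/M$.

Apply McDiarmid's inequality and a union bound over the $(M+1)^t$ partial transversals. With probability tending to one as $M\to\infty$, all these averages are within $1/2$ of their means. A transversal chosen with probability proportional to $\mu$ then satisfies the spread hypothesis with $\beta=3\sigma/M$.

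Retain entries as in the spread lemma. By Markov's inequality, at most $r$ are retained with probability at least $0.9$. Retention is independent of the values of the entries, so in that case we may pad them to an independent pool of size $r$. The success probability is at least $0.8-o(1)$. ∎

### 6.2 Proof of Theorem 4

We may assume that $p$ is even, $n$ is large and $p\log^3n\le\sqrt n$. The remaining cases follow by rounding $p$ up or taking $\hat T=0$. Randomized statistics suffice, since averaging over their randomness cannot increase the $L^p$ error.

**Reduction to modulus one.** Write $g=|g|\zeta$ with $|\zeta|=1$. Attach an independent fair sign $e$ to each point $x$, and replace $g(z,x)$ by $\zeta\,(|g|+ie\sqrt{1-|g|^2})$. The original $T$ is the conditional expectation of the new one given the unsigned sample. By Jensen's inequality, we may assume $|g|=1$ and use Algorithm 1.

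**Poissonization.** We analyze the algorithm when $\Pi_1,\Pi_2,\Pi_3$ are independent Poisson processes of intensity $mP$, with the product in (2) taken over all their points. Conditioning on a total of $n$ points recovers the original experiment. This event has probability at least $1/(e\sqrt n)$, so conditioning multiplies the $L^p$ error by at most $(e\sqrt n)^{1/p}\le C$.

For functions $u$ of modulus one, define

$$d(u)^2=m\int|u-1|^2dP,\qquad \hat d(u)^2=\sum_{x\in\Pi_2}|u(x)-1|^2.$$

Then $d(uv)\le d(u)+d(v)$ and $d(u^{-1})=d(u)$.

**The auxiliary groups.** We have $\Pr(|\Pi_1|<m/2)\le e^{-m/8}\le m^{-p}$. Outside this event, the pools exist and consist of independent draws.

Say that a pool *explains* $z$ if one of its words has $d(g_z/w)\le2\rho$. Let $r_*(z)$ be the least pool size used by the algorithm at which an independent pool explains $z$ with probability at least $1/2$. Put $r_*(z)=\infty$ if there is no such size. Call $z$ *regular* if both of the following hold.

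- For every word $w$ over any of the pools, $d(g_z/w)\le2\rho$ implies $\hat d(g_z/w)\le5\rho$, and $\hat d(g_z/w)\le5\rho$ implies $d(g_z/w)\le9\rho$.
- If $r_*(z)<\infty$, at least $J/4$ pools of size $r_*(z)$ explain $z$.

For fixed $u$, the variable $U=\hat d(u)^2/4$ is a Poisson sum of terms in $[0,1]$. Thus $\mathbb Ee^U\le e^{2\mathbb EU}$ and $\mathbb Ee^{-U}\le e^{-\mathbb EU/2}$. Except with probability $2e^{-3\rho^2}=2m^{-6p}$,

$$\hat d(u)^2\le2d(u)^2+12\rho^2,\qquad d(u)^2\le2\hat d(u)^2+24\rho^2.$$

There are at most $(m+1)^{2p}$ words. For fixed $z$, the first condition therefore fails with probability at most $m^{-3p}$. By Chernoff's bound, the second fails with probability at most $e^{-J/16}\le m^{-3p}$. Markov's inequality now shows that, except with probability $2m^{-p}$, the pools exist and

$$P\{z:z\text{ is not regular}\}\le1/m.\tag{3}$$

Since $|\hat T-T|\le2$, the exceptional event contributes at most $C/m$ to the $L^p$ error. Fix $\Pi_1,\Pi_2$ and pools satisfying (3). This fixes $a$ and $c'$. Set

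$$\varepsilon=C_1\,p\log^2m/\sqrt m,$$

where $C_1$ is a sufficiently large absolute constant. For large $n$ we have $\varepsilon\le1$.

**Lemma 3** (Conflicting Relations Are Rare). *Let $0\le q\le p$, let $h$ be any function of modulus one, and let $s_1,\dots,s_q\in\{-1,1\}$. For $z_1,\dots,z_q\in Z$, define*

$$v=h\prod_{k\le q}g_{z_k}^{s_k},\qquad u_l=\Big(h\prod_{k\ne l}g_{z_k}^{s_k}\Big)^{-s_l},\qquad e_l=|a(z_l)-u_l(z_l)|.$$

*For all $\tau_1,\dots,\tau_q>0$,*

$$P^q\{d(v)\le\rho\text{ and }e_l\ge\tau_l\text{ for all }l\}\le\prod_{l\le q}\frac{\varepsilon}{\tau_l}.$$

**Proof.** The case $q=0$ is trivial. Take a counterexample with $q$ minimal, and call its event $E$. Relabel so that $\tau_1$ is largest, and put $\kappa=\tau_1/\varepsilon$. Since $1\ge P^q(E)>\kappa^{-q}$ and $e_1\le2$, we have $1<\kappa\le2/\varepsilon$.

*Step 1: the conditional law is spread.* Let $\nu=P^q(\cdot\mid E)$. Fix the coordinates in a nonempty set $I$ and absorb their factors into $h$. By minimality, the corresponding section of $E$ has probability at most $\prod_{l\notin I}\varepsilon/\tau_l$. Dividing by $P^q(E)$ shows that the marginal density of $\nu$ on $I$ is at most $\kappa^{|I|}$.

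Let $D\le\kappa$ be the marginal density of $z_1$. The set $\{D<1/2\}$ has $\nu$-probability at most $1/2$. Splitting the remaining range dyadically gives $D_0\in[1/2,\kappa]$ such that

$$A=\{z:D_0\le D(z)<2D_0\}\quad\text{satisfies}\quad P(A)\ge\frac1{CD_0\log m}.\tag{4}$$

Put $\sigma=\kappa^2/D_0$, so that $\kappa\le\sigma\le8/\varepsilon^2$.

*Step 2: small pools explain $A$.* Fix $z\in A$. Draw $(z_2,\dots,z_q)$ from $\nu$ conditioned on $z_1=z$, and independently draw $(z'_1,\dots,z'_q)$ from $\nu$. A marginal on $j\ge1$ coordinates of the first tuple has density at most $\kappa^{j+1}/D_0\le\sigma^j$. For the second tuple the bound is $\kappa^j\le\sigma^j$. So Lemma 2 applies with $t=2q-1$.

Let $r$ be the least power of two allowed by that lemma. Then

$$r\le Cp\sigma\log m\le\frac{Cm}{C_1^2\,p\log^3m}\le\frac m{4J}.$$

With probability at least $1/2$, a fresh pool $V$ of size $r$ contains points such that

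$$(z,z_2,\dots,z_q)\in E\quad\text{and}\quad(z'_1,\dots,z'_q)\in E.\tag{5}$$

The first tuple gives $d(g_z/u_1)\le\rho$ and $|a(z)-u_1(z)|\ge\tau_1$. In $u_1$, replace $h$ by $\prod_kg_{z'_k}^{-s_k}$. The result is a word $w$ over $V$, and the second tuple gives $d(w/u_1)\le\rho$. Hence $V$ explains $z$, and $r_*(z)\le r$.

*Step 3: the predictions agree.* Let $V_j=\bigcup_{r'\le r}V_{r',j}$, which has fewer than $2r$ points. Consider the products $u$ of at most $3p$ factors from $h^{\pm1}$ and $g_x^{\pm1}$, $x\in V\cup V_j$, that satisfy $d(u)\le10\rho$. Let $\Delta_j$ be the pointwise maximum of $|u-1|$ over these products. For every $V$, Lemma 1 gives

$$\int\Delta_j^2\,dP\le\frac{Cr\rho^2\log m}m\le\frac{Cp^2\sigma\log^3m}m.\tag{6}$$

Suppose that $z\in A$ is regular and (5) holds. Since $r_*(z)\le r$, the value $a(z)$ is an average of at least $J/4$ predictions $w_j(z)$ with distinct indices $j$. Each $w_j$ is a word over $V_j$ with $d(g_z/w_j)\le9\rho$. Therefore $w_j/u_1$ is one of the products defining $\Delta_j$. By convexity,

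$$\tau_1^2\le|a(z)-u_1(z)|^2\le\frac4J\sum_{j\le J}\Delta_j(z)^2.$$

Take the expectation over $V$ and integrate over regular $z\in A$. By (3) and (6),

$$\tfrac12\tau_1^2\big(P(A)-1/m\big)\le Cp^2\sigma\log^3m/m.$$

The term $\tau_1^2/m\le4/m$ can be absorbed on the right. Using (4) and $\sigma D_0=\tau_1^2/\varepsilon^2$, we obtain

$$1\le\frac{Cp^2\log^4m}{m\varepsilon^2}=\frac C{C_1^2}.$$

Here $C$ does not depend on $C_1$, so this is a contradiction for large $C_1$. ∎

**Integrating the lemma.** We have $e_l\le\varepsilon+\int_\varepsilon^2\mathbf 1[e_l\ge\tau]\,d\tau$. Expand the product of these bounds and apply Lemma 3 to each term, absorbing unconstrained coordinates into $h$. With $\varepsilon_1=\varepsilon(1+\log(2/\varepsilon))$, this gives $\int\mathbf 1[d(v)\le\rho]\prod_le_l\,dP^q\le\varepsilon_1^q$. Where $d(v)>\rho$, we have $e^{-d(v)^2/2}\prod_le_l\le2^qm^{-p}\le\varepsilon_1^q$. Thus, for every $h$,

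$$\int e^{-d(v)^2/2}\prod_{l\le q}e_l\,dP^q\le2\varepsilon_1^q.\tag{7}$$

**The moment expansion.** We use two standard identities for a Poisson process $\Pi$ of intensity $mP$ [11]. The first is

$$\mathbb E\prod_{x\in\Pi}v(x)=\exp\Big(m\int(v-1)\,dP\Big),$$

whose modulus is $e^{-d(v)^2/2}$ when $|v|=1$. The second is the Mecke formula for a sum over distinct points of the process:

$$\mathbb E\sum_{x_1,\dots,x_j\in\Pi}^{\ne}H(x_1,\dots,x_j;\Pi)=m^j\int\mathbb EH\Big(x_1,\dots,x_j;\Pi+\sum_i\delta_{x_i}\Big)dP^j.$$

The error before projection satisfies

$$m(\tilde T-T)=\sum_{z\in\Pi_3}c'(z)a(z)\prod_{x\in\Pi_3\setminus z}g_z(x)-m\int c'(z)\prod_{x\in\Pi_3}g_z(x)\,dP(z).$$

Multiply $p$ copies of this expression, half of them conjugated. Put $s_l=-1$ for conjugated copies and $s_l=1$ for the others. In each copy choose either the sum or the integral. Group the sum copies according to the point they use, and make each integral copy a singleton. This gives a partition $\pi$ of $\{1,\dots,p\}$.

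By the Mecke formula, each block carries one variable, integrated against $mP$. Write $z_l$ for the variable of the block containing $l$, and let $v=\prod_lg_{z_l}^{s_l}$. The integrand is the product of:

- the factors $c'(z_l)$, suitably conjugated, and $\exp(m\int(v-1)dP)$;
- a factor $-1$ for each integral copy;
- for each block $b$ of sum copies, with variable $z$, the factor $\prod_{k\notin b}g_{z_k}(z)^{s_k}$ times one factor $a(z)$ or $\overline{a(z)}$ for each member of $b$.

The factor of a block does not depend on whether the other singletons are sums or integrals. We can therefore add the two choices for each singleton $l$ separately. The resulting factor has modulus $e_l$ in the notation of Lemma 3, where $h$ is the product of $g_{z_k}^{s_k}$ over the nonsingleton indices. Larger blocks contribute factors of modulus at most one.

A partition with $q$ singletons has at most $q+(p-q)/2$ blocks, and there are at most $\binom pqp^{p-q}$ such partitions. Integrating the singleton variables first and using (7),

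$$\mathbb E|m(\tilde T-T)|^p\le2\sum_{q=0}^p\binom pq(m\varepsilon_1)^q(p\sqrt m)^{p-q}=2(m\varepsilon_1+p\sqrt m)^p.$$

Since $\varepsilon_1\le Cp\log^3m/\sqrt m$ and projection onto $\mathbb D$ cannot increase the error, the theorem follows. ∎

The construction makes only finitely many ordered choices. It is therefore jointly measurable in any parameters on which $c$ and $g$ depend measurably.

### 6.3 Proof of Theorem 2

Extend $\ell\in\mathcal L_\lambda$ by reflection about 1 to a function of period 4, and write $\ell(u)=\sum_k\alpha_ke^{i\pi ku/2}$. Bounded variation gives $|\alpha_k|\le C/|k|$ for $k\neq0$. Parseval's identity gives $\sum k^2|\alpha_k|^2\le C\int|\ell'|^2\le C\lambda$. The series thus converges absolutely, and on $I_j=\{k:2^j\le|k|<2^{j+1}\}$,

$$\sum_{k\in I_j}|\alpha_k|^2\le C\,2^{-j}\min(1,\lambda2^{-j}).$$

The quantity $T_k=\int e^{i\pi kyf_S(x)/2}dP$ has the form (2), with $c=1$ and $g(z,z')=\exp(i\pi kyy'K(x',x)/(2N))$. Let $\hat T_k$ be its estimate from Theorem 4 with $p=2+\log(N/\delta)$, and take $\hat T_0=1$. Define

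$$\hat{\mathcal R}_\ell=\operatorname{Re}\sum_k\alpha_k\hat T_k,\qquad E_j^2=2^{-j}\sum_{k\in I_j}|\hat T_k-T_k|^2.$$

By Cauchy–Schwarz,

$$\sup_{\ell\in\mathcal L_\lambda}|\hat{\mathcal R}_\ell-\mathcal R_\ell(P,f_S)|\le C\sum_{j\ge0}\min\big(1,\sqrt{\lambda2^{-j}}\big)E_j.$$

By Minkowski's inequality, the right side has $L^p$ norm at most $Cp\log\lambda\,\log^3N/\sqrt N$. It exceeds $e$ times this bound with probability at most $e^{-p}\le\delta$. ∎

### 6.4 The Scales of a Random Sum

For a discontinuous loss, a score of any magnitude can matter. The next three lemmas restrict attention to a short list of magnitudes.

Put $L=\lceil\log_2(8N/\delta)\rceil$. We assume that $N$ is large and $L^6\le N$, since otherwise Theorem 1 holds with $\hat{\mathcal R}=\ell(0)$. For a real vector $v$ and $s\ge0$, let

$$Q(v,s)=\Big\{\sum_j\epsilon_jv_j:\epsilon_j\in\{-1,0,1\}\Big\}+[-s,s].$$

From now on $r=17L$. The *resolution* $s(w)$ of a finite real sequence $w$ is the least $s$ for which some $Q(v,s)$ with $v\in\mathbb R^r$ contains all its entries. This is the $\ell_\infty$ distance from $w$ to a finite union of subspaces. The minimum is therefore attained, and a minimizer can be chosen measurably. Passing to a subsequence cannot increase the resolution.

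**Lemma 4** (Sums Rarely Fall Below the Resolution). *For i.i.d. real variables $w_1,\dots,w_N$,*

$$\Pr\Big(\Big|\sum_iw_i\Big|<s(w)/2\Big)\le3\cdot2^{-L}.$$

**Proof.** Let $s_*$ be the infimum of those $s$ for which some $v\in\mathbb R^L$ has $\Pr(w_1\notin Q(v,s))\le8L/N$.

Let $s>s_*$, and take such a $v$. By Chernoff's bound, at most $16L$ entries lie outside $Q(v,s)$, except with probability $2^{-L}$. Appending these entries to $v$ shows that $s(w)\le s$. Letting $s\downarrow s_*$ gives $\Pr(s(w)>s_*)\le2^{-L}$.

Now let $0\le s<s_*$, and let $w'$ be an independent copy of $w$. Scan the indices while maintaining a list $v$, initially empty. Append $w_i-w_i'$ whenever it lies outside $Q(v,s)$, until the list has $L$ entries. Since $w_i'+Q(v,s)\subseteq Q((v,w_i'),s)$, each step before completion succeeds with conditional probability at least $8L/N$. By Chernoff's bound, the list is completed except with probability $2^{-L}$.

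The subset sums of a completed list are pairwise more than $s$ apart, as one sees from the last entry on which two subsets differ. Swap each pair $(w_i,w_i')$ independently with probability $1/2$, which preserves the law of $w$. Condition on the original pairs and on the swaps outside the list. At most one of the $2^L$ remaining choices places the sum in $[-s/2,s/2]$. Thus $\Pr(|\sum_iw_i|\le s/2)\le2\cdot2^{-L}$.

Letting $s\uparrow s_*$ gives $\Pr(|\sum_iw_i|<s_*/2)\le2\cdot2^{-L}$, which is trivial if $s_*=0$. Combine the two bounds. ∎

Call the last $N'=\lfloor N/2\rfloor$ indices the *tail* and the others the *head*. Let $Q(v,s)$ attain the resolution of the head. An *outlier* is an index $i$ with $w_i\notin Q(v,s)$.

**Lemma 5** (Few Outliers). *There is an integer $M\le CL^2$, depending only on $N$ and $L$, such that more than $M$ outliers occur with probability at most $2^{-L}$.*

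**Proof.** Fix the $N$ values and place them in uniformly random order. As $(v,s)$ varies over $\mathbb R^{r+1}$, the set of entries outside $Q(v,s)$ is determined by the signs of $2N3^r$ affine functions. By the usual count of faces of a hyperplane arrangement, there are at most $(4N3^r+1)^{r+1}$ such sets.

A fixed set of more than $M$ entries lies wholly in the tail with probability at most $2^{-M}$. All outliers lie in the tail, so it suffices to take $M=L+\lceil(r+1)\log_2(4N3^r+1)\rceil$. ∎

**Lemma 6** (Few Scales). *For $b\in\mathbb R$, $v\in\mathbb R^r$ and $s\ge0$, let*

$$G=\Big\{b+\sum_jk_jv_j:k_j\in\mathbb Z,\ |k_j|\le N\Big\}.$$

*Let $\mathcal T(b,v,s)$ be the set of integers $t$ for which some $x\in G+[-Ns,Ns]$ has $|x|\ge s/2$ and $2^{t-1}\le|x|\le2^{t+1}$. Then $|\mathcal T(b,v,s)|\le CL\log N$.*

**Proof.** Suppose $G$ contains $k$ nonzero elements, each more than twice the previous one in absolute value. Their subset sums are distinct and lie in a set of size at most $(2kN+1)^{r+1}$. Hence $2^k\le(2kN+1)^{r+1}$, so $k\le CL\log N$. It follows that $\lfloor\log_2|y|\rfloor$ takes at most $CL\log N$ values on $G\setminus\{0\}$.

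If $x\ne0$ and $|x|\ge2Ns$, then $|x|$ is within a factor of two of $|y|$ for some $y\in G$. The remaining range $s/2\le|x|<2Ns$ contributes at most $C\log N$ values of $t$. ∎

### 6.5 Proof of Theorem 1

**A single threshold.** For an arbitrary function $W:Z\times Z\to\mathbb R$, put

$$w_i(z)=W(z,Z_i),\qquad F(z)=\sum_iw_i(z),\qquad R=P\{z:F(z)<0\}.$$

For fixed $z$, the variables $w_i(z)$ are i.i.d. Let $Q_z=Q(v_z,s_z)$ attain the resolution of their head. Call $z$ *typical* if it has at most $M$ outliers and $|F(z)|\ge s_z/2$. By Lemmas 4 and 5, each $z$ is typical except with probability $4\cdot2^{-L}\le\delta/(2N)$.

Let $B$ be a uniformly random subset of the tail of size $n=\lfloor N'/(2M)\rfloor\ge N/(CL^2)$. The probability $\pi_j$ that $B$ avoids $j$ specified tail indices is at least $1/2$ for $j\le M$. Let $j_B(z)$ count the outliers outside $B$. Define $c_B(z)=1/\pi_{j_B(z)}$ if $j_B(z)\le M$, and $c_B(z)=0$ otherwise. Then $0\le c_B\le2$ and

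$$\mathbb E_B\Big[c_B(z)\prod_{i\in B}\mathbf 1[w_i(z)\in Q_z]\Big]=\mathbf 1[z\text{ has at most }M\text{ outliers}].\tag{8}$$

Put $b_B(z)=\sum_{i\notin B}w_i(z)$ and $\mathcal T_B(z)=\mathcal T(b_B(z),v_z,s_z)$. Fix a smooth $\psi\ge0$, supported in $[-2,-1/2]$, with $\sum_{t\in\mathbb Z}\psi(2^{-t}x)=\mathbf 1[x<0]$. Define

$$H(z)=\mathbb E_B\Big[c_B(z)\prod_{i\in B}\mathbf 1[w_i(z)\in Q_z]\sum_{t\in\mathcal T_B(z)}\psi(2^{-t}F(z))\Big].$$

By (8), $0\le H\le1$. If $B$ contains no outlier, then $F(z)$ belongs to the set $G+[-Ns_z,Ns_z]$ of Lemma 6. If $z$ is also typical, $\mathcal T_B(z)$ contains every $t$ with $\psi(2^{-t}F(z))\ne0$. So $H(z)=\mathbf 1[F(z)<0]$ for typical $z$, and

$$\mathbb E\Big|R-\int H\,dP\Big|\le\frac\delta{2N}.\tag{9}$$

Write $\psi(x)=\int\hat\psi(\xi)e^{i\xi x}d\xi$, where $\hat\psi$ is integrable. Let $t_l(z)$ be the $l$th smallest element of $\mathcal T_B(z)$, or 0 if there is none. By Lemma 6,

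$$\int H\,dP=2\,\mathbb E_B\sum_{l\le CL\log N}\int\hat\psi(\xi)\,T_{B,l,\xi}\,d\xi,\tag{10}$$

where $T_{B,l,\xi}$ has the form (2) in the points indexed by $B$, with

$$c(z)=\tfrac12c_B(z)\,\mathbf 1[l\le|\mathcal T_B(z)|]\,e^{i\xi2^{-t_l(z)}b_B(z)},$$

$$g(z,x)=\mathbf 1[W(z,x)\in Q_z]\,e^{i\xi2^{-t_l(z)}W(z,x)}.$$

These functions depend on the sample only through the points outside $B$. Condition on those points and apply Theorem 4 with $p=L$. Substitute the resulting estimates into (10), take the real part, and call the statistic $\hat R$. Minkowski's inequality gives

$$\Big\|\hat R-\int H\,dP\Big\|_L\le CL\log N\cdot\frac{L\log^3N}{\sqrt n}\le\frac{CL^3\log^4N}{\sqrt N}.\tag{11}$$

**General losses.** A function of total variation at most 2 can be written as

$$\ell(u)=\ell(+\infty)+\int\mathbf 1[u<t]\,d\mu_1(t)+\int\mathbf 1[u\le t]\,d\mu_2(t),$$

where the signed measures $\mu_1,\mu_2$ have combined total variation at most 2. The probability that $yf_S(x)<t$ is the quantity $R$ for $W(z,z')=yy'K(x',x)-t$. The probability that $yf_S(x)\le t$ is one minus the corresponding quantity for $-W$.

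Define $\hat{\mathcal R}$ by integrating the threshold estimates against $\mu_1$ and $\mu_2$ and adding $\ell(+\infty)$. By (9), (11) and Minkowski's inequality, its error is at most $U_1+U_2$, where $U_1,U_2\ge0$ satisfy

$$\mathbb EU_1\le\delta/N,\qquad\|U_2\|_L\le CL^3\log^4N/\sqrt N.$$

Markov's inequality gives $\Pr(U_1>2/N)\le\delta/2$ and $\Pr(U_2>e\|U_2\|_L)\le e^{-L}\le\delta/2$. Since $L\le C\log(N/\delta)$, the theorem follows. ∎
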